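\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\dvol}{\widehat{\dim}_{\textnormal{vol}}}
\newcommand{\dcap}{\widehat{\dim}_{\textnormal{cap}}}
\newcommand{\dcd}{\widehat{\dim}_{\textnormal{cd}}}
\newcommand{\dpw}{\widehat{\dim}_{\textnormal{pw}}}
\newcommand{\pw}{\dim_{\textnormal{pw}}}
\newcommand{\cd}{\dim_{\textnormal{cd}}}
\newcommand{\hd}{\dim_{\textnormal{H}}}
\newcommand{\Nsep}{N_{\textnormal{sep}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\emergencystretch 3em

\begin{center}
\Large\bf On a short proof of consistency for dimension estimators
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Cholaquidis, Cuevas and Pateiro-L\'opez proved that the Minkowski dimension of a compact set $S\subset\mathbb R^d$ can be consistently estimated from a random sample, both by K\'egl's capacity estimator and by an estimator based on the empirical volume function. A shorter proof of this theorem is given here. It consists of one chain of volume inequalities, which handles the two estimators together. It also shows that the two hypotheses of the theorem that involve the volume function of $S$ can be deleted: it is enough that the smoothing parameter tend to zero while staying above the Hausdorff distance between the sample and $S$. As complements, we derive the error bounds for sets of polynomial volume, where a constant needs correction, and give elementary proofs of the companion theorems on correlation and pointwise dimension.
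\end{abstract}

\section{Introduction}

Let $\aleph_n=\{X_1,\dots,X_n\}$ be an iid sample from a distribution $P$ with compact support $S\subset\mathbb R^d$. Denote by $V(r)$ and $V_n(r)$ the volumes of the $r$-neighbourhoods of $S$ and $\aleph_n$, and by $\gamma_n$ the Hausdorff distance between these two sets. The Minkowski dimension of $S$ can be estimated from $V_n(r_n)$ or, following \citet{keg02}, from the size of a largest $r_n$-separated subsample.

The main theorem of \citet{ccp} (Theorem 1 in that paper, henceforth CCP) says that both estimators are almost surely consistent when $r_n\to0$, $\gamma_n<r_n$, and
\begin{equation}\label{extra}
V\text{ is Lipschitz near }0,\qquad
\frac{\gamma_n}{V(r_n-\gamma_n)\log r_n}\to0\quad\text{a.s.}
\end{equation}
Our purpose is to prove this more simply, and without \eqref{extra}.

\medskip
\noindent\textit{On the earlier proof and the present one}

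The proof in CCP, the only one we know of, makes two comparisons. A packing argument (their Lemma 1) relates the separated subsample to $V_n(r)$. A perturbation argument then relates $V_n(r)$ to $V(r)$: it bounds $V_n(r)$ below by $V(r-\gamma_n)$, linearizes a logarithm, and controls the increment of $V$ by means of \eqref{extra}.

The second comparison can be omitted altogether. If $\gamma_n\le r$, a largest $r$-separated subsample provides disjoint balls of radius $r/2$ in the neighbourhood of the \emph{sample}, and the concentric balls of radius $3r$ cover the neighbourhood of the \emph{whole set} $S$. Thus $V_n(r)$ and $V(r)$ are both determined, up to constant factors, by the number of balls. Constant factors do not affect a dimension.

The comparison of packings, coverings and volumes is classical; see \citet[Ch.~5]{mat95} or \citet[Ch.~3]{fal03}. CCP already apply it to the sample, and what we add is the observation that the same centres serve for $S$. In related work, \citet{alo15} recovers the box dimension from specially constructed finite approximations of a set, and \citet{ser94} proves consistency of a least squares estimator of the correlation dimension.

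\medskip
Sections \ref{sec:back}--\ref{sec:est} fix the notation, the dimensions and the estimators. The main theorem is proved in Section \ref{sec:main}, from the definitions alone. Sections \ref{sec:pol}--\ref{sec:pw} deal with the other three theorems of CCP, whose numbering we keep. Section \ref{sec:concl} sums up.

\section{Some background and notation}\label{sec:back}

\noindent\textit{Parallel sets and separated sets}

We write $B(x,r)$ for a closed Euclidean ball, $\mu$ for Lebesgue measure and $\omega_d=\mu(B(0,1))$. For a compact set $K$, let $B(K,r)=\bigcup_{x\in K}B(x,r)$. Thus
\[
V(r)=\mu(B(S,r)),\qquad V_n(r)=\mu(B(\aleph_n,r)),\qquad
\gamma_n=\max_{x\in S}\min_{i\le n}\|x-X_i\|.
\]
We have $\gamma_n\to0$ a.s. Indeed, for each $\eps>0$ the set $S$ is covered by finitely many $\eps$-balls of positive probability, and each of them eventually contains a sample point.

A set is \textit{$r$-separated} if its distinct points are at distance at least $r$. The largest cardinality of an $r$-separated subset of $K$ is denoted by $\Nsep(K,r)$. If $A$ is such a largest subset, then $K\subset B(A,r)$, since otherwise a point could be added to $A$.

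\medskip
\noindent\textit{Standardness}

This notion is used only in the complements to the main theorem. We say that $P$ is \textit{standard with exponent $d'>0$} if there are $\delta,r_0>0$ such that
\begin{equation}\label{stand}
P(B(x,r))\ge\delta r^{d'},\qquad 0<r<r_0,
\end{equation}
for every $x\in S$. The balls of radius $s/3$ centred at an $s$-separated set are disjoint, so in this case
\begin{equation}\label{net}
\Nsep(S,s)\le\delta^{-1}(3/s)^{d'},\qquad 0<s<r_0.
\end{equation}
A well-known consequence \citep[cf.][Th.~3]{cue04} is
\begin{equation}\label{rate}
\gamma_n=O\big((\log n/n)^{1/d'}\big)\quad\text{a.s.}
\end{equation}
To see it, define $s$ by $\delta s^{d'}=3\log n/n$ and take a largest $s$-separated $A\subset S$. If $\gamma_n>2s$, some ball $B(a,s)$ with $a\in A$ misses the sample. By \eqref{stand} and \eqref{net}, this has probability at most $|A|n^{-3}=O(n^{-2})$, and the Borel--Cantelli lemma applies.

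\section{Three notions of dimension}\label{sec:dim}

\noindent\textit{Minkowski dimension}

This is given by either of the usual expressions
\begin{equation}\label{mink}
\dim(S)=\lim_{r\to0}\frac{\log\Nsep(S,r)}{|\log r|}=\lim_{r\to0}D(r),
\qquad\text{where } D(r)=d-\frac{\log V(r)}{\log r}.
\end{equation}
As in CCP, the existence of the limit is a standing assumption when $\dim(S)$ is estimated.

\medskip
\noindent\textit{Correlation and pointwise dimensions}

With $p(r)=\mathbb P(\|X_1-X_2\|<r)$, these are the limits, when they exist,
\[
\cd(P)=\lim_{r\to0}\frac{\log p(r)}{\log r},\qquad
\pw(x)=\lim_{r\to0}\frac{\log P(B(x,r))}{\log r}\quad(x\in S);
\]
see \citet{gra83} and \citet{you82}. The second will be compared with the Hausdorff dimension $\hd(S)$, the infimum of those $\alpha>0$ for which $S$ has countable covers $\{U_i\}$ with $\sum_i\operatorname{diam}(U_i)^\alpha$ arbitrarily small.

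\section{The estimators}\label{sec:est}

Given a smoothing parameter $r_n\in(0,1)$, the \textbf{capacity estimator} and the \textbf{volume-based estimator} of $\dim(S)$ are
\[
\dcap=\frac{\log\Nsep(\aleph_n,r_n)}{|\log r_n|},\qquad
\dvol=d-\frac{\log V_n(r_n)}{\log r_n}=\frac{\log\big(V_n(r_n)/r_n^d\big)}{|\log r_n|}.
\]
The \textbf{correlation} and \textbf{pointwise estimators} are
\[
\dcd=\frac{\log\widehat p_n(r_n)}{\log r_n},\qquad
\dpw(x)=\frac{\log\mathbb P_n(B(x,r_n))}{\log r_n}.
\]
Here $\widehat p_n(r)$ is the proportion of pairs $i\ne j$ with $\|X_i-X_j\|<r$, and $\mathbb P_n$ is the empirical measure.

\section{Consistency results}

\subsection{The main theorem: volume-based and capacity estimators}\label{sec:main}

The next statement contains Theorem 1 of CCP. The parameter $r_n$ may depend on the data.

\begin{theorem}\label{th:main}
Let $S\subset\mathbb R^d$ be a compact set with Minkowski dimension $\dim(S)$. Suppose that, almost surely, $r_n\to0$ and either $\gamma_n\le r_n$ for all large $n$ or, more generally,
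\begin{equation}\label{cond}
\frac{\log(2+\gamma_n/r_n)}{|\log r_n|}\to0.
\end{equation}
Then (a) $\dvol\to\dim(S)$ and (b) $\dcap\to\dim(S)$, almost surely.
\end{theorem}

\begin{proof}
Write $r=r_n$, and let $A\subset\aleph_n$ be an $r$-separated set with $N=\Nsep(\aleph_n,r)$ points. The open balls of radius $r/2$ centred at $A$ are disjoint and lie in $B(\aleph_n,r)\subset B(S,r)$. On the other hand, each point of $B(S,r)$ is within $r$ of a point of $S$, which is within $\gamma_n$ of a sample point, which by maximality is within $r$ of $A$. Therefore
\begin{equation}\label{chain}
N\omega_d\,(r/2)^d\ \le\ V_n(r)\ \le\ V(r)\ \le\ N\omega_d\,(2r+\gamma_n)^d.
\end{equation}
Divide by $r^d$, take logarithms and divide by $|\log r|$:
\begin{equation}\label{logchain}
\dcap+\frac{\log\omega_d-d\log2}{|\log r_n|}
\le\dvol\le D(r_n)\le
\dcap+\frac{\log\omega_d+d\log(2+\gamma_n/r_n)}{|\log r_n|}.
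\end{equation}
Both fractions tend to zero. So both estimators differ by $o(1)$ from $D(r_n)$, which tends to $\dim(S)$.
\end{proof}

\begin{remark}
The equality of the two limits in \eqref{mink} need not be taken from the literature. It follows from \eqref{chain} with $S$ in place of $\aleph_n$ and $0$ in place of $\gamma_n$.
\end{remark}

\begin{remark}\label{rem:sharp}
Condition \eqref{cond} is also necessary when $P$ is standard with exponent $m=\dim(S)>0$ and $r_n\to0$. Indeed, $N\le n$ and $V_n(r)\le n\omega_dr^d$, so the consistency of either estimator forces $\liminf\log n/|\log r_n|\ge m$. By \eqref{rate}, for each $\eps\in(0,1)$ we then have $\gamma_n\le n^{-(1-\eps)/m}\le r_n^{(1-\eps)^2}$ eventually, and \eqref{cond} follows.

For instance, Theorem \ref{th:main} allows $r_n=1/n$ for the uniform distribution on a segment in $\mathbb R^d$, $d\ge3$. There $V(r)$ is of order $r^{d-1}$, so \eqref{extra} requires $r_n$ to be at least of order $n^{-1/(d-1)}$, up to logarithmic factors.
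\end{remark}

\subsection{The case of polynomial volume}\label{sec:pol}

Suppose that $V(r)=\sum_{j=k}^d\theta_jr^j$ on $[0,\mathbf R]$, where $0<\mathbf R<\infty$ and $\theta_k\ne0$, so that $\theta_k>0$. Let $\mathcal P_n$ be the orthogonal projection of $V_n$, in $L^2[0,\mathbf R]$, onto the span of $r^k,\dots,r^d$. The span of $1,r,\dots,r^d$ works equally well.

\begin{theorem}\label{th:pol}
Under this assumption, the following statements hold almost surely.

(a) $\dim(S)=d-k$.

(b) If $r_n\to0$ and $\gamma_n/r_n\to0$, then
\[
|\log r_n|\,\big(\dvol-\dim(S)\big)\to\log\theta_k.
\]
If $P$ is standard with exponent $d'$, one may take $r_n=(\log n/n)^{1/q}$ for any $q>d'$, and the error is then $O(1/\log n)$.

(c) If $r_n\to0$ and $\gamma_n/r_n\to0$, then
\[
\limsup_{n\to\infty}\Big|\,|\log r_n|\,\big(\dcap-\dim(S)\big)-\log(\theta_k/\omega_d)\Big|\le d\log2.
\]

(d) For a suitable constant $r_*>0$, the integer nearest to $d-\log\mathcal P_n(r_*)/\log r_*$ equals $\dim(S)$ for all large $n$.
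\end{theorem}

\begin{proof}
(a) As $r\to0$,
\begin{equation}\label{bias}
|\log r|\,\big(D(r)-(d-k)\big)=\log\big(V(r)/r^k\big)\to\log\theta_k.
\end{equation}

(b) As in CCP and \citet{ccm}, the triangle inequality gives
\begin{equation}\label{shift}
V(r-\gamma_n)\le V_n(r)\le V(r),\qquad r>\gamma_n.
\end{equation}
At $r=r_n$ both bounds are $(\theta_k+o(1))r_n^k$. Hence the quantity in (b), which equals $\log(V_n(r_n)/r_n^k)$, tends to $\log\theta_k$. The second assertion follows from \eqref{rate}.

(c) By \eqref{logchain},
\[
-d\log(2+\gamma_n/r_n)\le|\log r_n|\,\big(\dcap-D(r_n)\big)+\log\omega_d\le d\log2.
\]
Now add \eqref{bias}.

(d) We argue as in CCP. Fix $r_*<\min(1,\mathbf R)$ with $|D(r_*)-\dim(S)|<1/2$. It suffices to show that $\mathcal P_n(r_*)\to V(r_*)$. By \eqref{shift} and bounded convergence, $V_n\to V$ in $L^2[0,\mathbf R]$. The projection is continuous and fixes $V$, so $\mathcal P_n\to V$ in a finite-dimensional space of polynomials, hence pointwise.
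\end{proof}

\begin{remark}\label{rem:const}
Parts (b) and (c) are stated in CCP as the eventual bounds
\[
|\dvol-\dim(S)|\le\frac{c}{|\log r_n|},\qquad
|\dcap-\dim(S)|\le\frac{c+|\log\omega_d|+d\log2}{|\log r_n|},
\]
with $c=|\log(2\theta_k)|$, the second being deduced from the first. Theorem \ref{th:pol} gives both for every $c>|\log\theta_k|$. This includes their value when $\theta_k>1/\sqrt2$.

When $\theta_k<1/\sqrt2$, the exact limit in (b) shows that the first bound is false with their value of $c$. For example, a segment of length $1/4$ in the plane has $V(r)=r/2+\pi r^2$, so that their $c$ is $0$, whereas the absolute error is asymptotic to $\log2/|\log r_n|$. For $\theta_k\le1/\sqrt2$ we therefore claim the two bounds only with a corrected constant, such as $c=|\log\theta_k|+\log2$.
\end{remark}

\subsection{The correlation dimension estimator}\label{sec:cd}

For the last two theorems, CCP use Bernstein's inequality, its version for $U$-statistics, and the Vapnik--Chervonenkis inequality. Since accuracy up to constant factors is again enough, the following crude form of the bound of \citet{che52} replaces all three. From now on $r_n$ is non-random and tends to zero.

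\begin{lemma}\label{lem}
Let $\bar Y$ be the average of $m$ iid variables with values in $[0,1]$ and mean $u$, and let $t>0$. With probability at least $1-2e^{-t}$,
\[
u/2-t/m\le\bar Y\le2u+t/m.
\]
If $mu\ge4t$, these inequalities imply $u/4\le\bar Y\le3u$.
\end{lemma}

\begin{proof}
By convexity, $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. Hence $\mathbb Ee^{m\bar Y}\le e^{2mu}$ and $\mathbb Ee^{-m\bar Y}\le e^{-mu/2}$. Apply Markov's inequality to each.
\end{proof}

\begin{theorem}\label{th:cd}
Let $\kappa=\cd(P)\in(0,\infty)$. If $np(r_n)/\log n\to\infty$, then $\dcd\to\kappa$ almost surely. This applies whenever $r_n\ge M(\log n/n)^{1/((1+\beta)\kappa)}$ for some $M,\beta>0$.
\end{theorem}

\begin{proof}
Put $g(x)=P\{y:\|y-x\|<r_n\}$, so that $\mathbb Eg(X_i)=p(r_n)$. Let $G_i$ be the proportion of indices $j\ne i$ with $\|X_j-X_i\|<r_n$, so that $\widehat p_n(r_n)$ is the average of the $G_i$.

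Apply Lemma \ref{lem} with $t=3\log n$ to each $G_i$, conditionally on $X_i$, and to the average $\bar g$ of the $g(X_i)$. With $\eps_n=t/(n-1)$, outside an event of probability at most $2(n+1)n^{-3}$ we get
\[
g(X_i)/2-\eps_n\le G_i\le2g(X_i)+\eps_n\quad(i\le n),\qquad
p(r_n)/2-\eps_n\le\bar g\le2p(r_n)+\eps_n.
\]
Average over $i$. By the Borel--Cantelli lemma, almost surely for large $n$,
\[
p(r_n)/4-2\eps_n\le\widehat p_n(r_n)\le4p(r_n)+3\eps_n.
\]
Since $\eps_n=o(p(r_n))$, this gives $\log\widehat p_n(r_n)=\log p(r_n)+O(1)$, and dividing by $\log r_n$ proves consistency. For the last assertion, note that $p(r_n)\ge r_n^{(1+\beta/2)\kappa}$ for large $n$.
\end{proof}

\subsection{The pointwise dimension estimator}\label{sec:pw}

\begin{theorem}\label{th:pw}
(a) Suppose that $\pw(x)$ exists and \eqref{stand} holds at a given $x\in S$. If $\delta r_n^{d'}\ge8\log n/n$ for large $n$, then $\dpw(x)\to\pw(x)$ almost surely.

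(b) Suppose that $P$ is standard with exponent $d'$ and that the limit defining $\pw(x)$ exists uniformly on $S$. If $nr_n^{d'}/\log n\to\infty$, then, almost surely,
\[
\sup_{x\in S}\big|\dpw(x)-\pw(x)\big|\to0.
\]
Moreover, $\sup_S\dpw\to\sup_S\pw\ge\hd(S)$ and $\inf_S\dpw\to\inf_S\pw\le\hd(S)$, almost surely.
\end{theorem}

\begin{proof}
(a) By Lemma \ref{lem} with $t=2\log n$ and the Borel--Cantelli lemma, almost surely the ratio $\mathbb P_n(B(x,r_n))/P(B(x,r_n))$ is eventually in $[1/4,3]$. Take logarithms and divide by $\log r_n$.

(b) Write $r=r_n$ and fix a largest $(r/3)$-separated set $A\subset S$. For large $n$, we have $|A|\le n$ by \eqref{net}, and the balls $B(a,2r/3)$ and $B(a,4r/3)$, $a\in A$, have probability at least $12\log n/n$. By Lemma \ref{lem} with $t=3\log n$, all these balls satisfy $P(B)/4\le\mathbb P_n(B)\le3P(B)$, outside an event of probability at most $4n^{-2}$. Each $x\in S$ is within $r/3$ of some $a\in A$, and then
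\[
B(x,r/3)\subset B(a,2r/3)\subset B(x,r)\subset B(a,4r/3)\subset B(x,5r/3).
\]
Thus, almost surely for large $n$,
\[
\tfrac14P(B(x,r_n/3))\le\mathbb P_n(B(x,r_n))\le3P(B(x,5r_n/3))\qquad\text{for all }x\in S.
\]
For fixed $c>0$, the quotient $\log P(B(x,cr_n))/\log r_n$ tends uniformly to $\pw(x)$, because $\log(cr_n)/\log r_n\to1$ and $0\le\pw\le d'$. This proves uniform consistency, and with it the convergence of the suprema and infima.

The comparison with $\hd(S)$ is classical \citep[Prop.~2.1]{you82}, and uniformity makes it brief. Let $\alpha_1=\inf_S\pw$, $\alpha_2=\sup_S\pw$ and $\eps>0$. For small $r$,
\[
r^{\alpha_2+\eps}\le P(B(x,r))\le r^{\alpha_1-\eps}\qquad\text{for all }x\in S.
\]
By the first inequality and \eqref{net}, $S$ is covered by $O(r^{-\alpha_2-\eps})$ balls of radius $r$, so $\hd(S)\le\alpha_2+\eps$. By the second, if $\alpha_1>\eps$, any countable cover of $S$ by sufficiently small sets has $\sum_i\operatorname{diam}(U_i)^{\alpha_1-\eps}\ge P(S)=1$. So $\hd(S)\ge\alpha_1-\eps$, which is trivial if $\alpha_1\le\eps$.
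\end{proof}

\begin{remark}
CCP take $r_n=(C\log n/n)^{1/d'}$ with $C>28/(3\delta)$ in (a), and $r_n$ of order $(\log n/n)^{1/(2d')}$ in (b). Both choices are covered by Theorem \ref{th:pw}, as are all sequences that tend to zero more slowly.
\end{remark}

\section{Conclusions}\label{sec:concl}

The consistency of both estimators of the Minkowski dimension follows from the single deterministic inequality \eqref{chain}. It needs no regularity of the volume function, and the resulting condition on $r_n$ is necessary as well as sufficient for the distributions of Remark \ref{rem:sharp}. The correlation and pointwise estimators also need to be controlled only up to constant factors inside the logarithm, and Markov's inequality suffices for that.

\end{document}
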